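\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\OU}{\mathsf{OU}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lbar}{\overline{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dv}{div}

\title{A short proof of polynomial query complexity for sampling under
smoothness along the Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
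\maketitle

\begin{abstract}
Consider the task of drawing a sample from a density $\mu\propto e^{-V}$ on $\R^d$, which need not be log-concave, under two assumptions:
\begin{itemize}
  \item[(1)] The second moment of $\mu$ is at most $M$.
  \item[(2)] All marginals of the Ornstein-Uhlenbeck process with initial law $\mu$ have $L$-smooth potentials.
\end{itemize}
He, Lei, Shao and Zhang (2025) proved that total variation error $\eps$ can be reached with an expected number of queries to $V$ and $\nabla V$ that is polynomial for every fixed $L$. Their proof analyzes the restricted Gaussian dynamics by stochastic localization.

We give a short and elementary proof of their theorem. Adding $\frac{\eps\norm{x}^2}{2M}$ to $V$ moves the target by at most $\eps/2$. One application of Gr\"onwall's inequality shows that the new target satisfies an isoperimetric inequality, so the ordinary random-walk Metropolis algorithm mixes rapidly on it. The resulting statement is also stronger: the algorithm never queries $\nabla V$, and it makes $\cO(Ld)\cdot\bigl(\frac{Ld+M}{\eps^2}\bigr)^{2L+3}$ queries to $V$ in the worst case.
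\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Let $\mu$ be a distribution on $\R^d$ with density proportional to $e^{-V}$. We ask how many queries to the potential $V$ and its gradient are needed to produce a sample whose law is $\eps$-close to $\mu$ in total variation, where $\eps\in(0,1)$. The following two assumptions are the usual starting point.

\begin{assumption}\label{as:smooth}
The potential $V$ is $L$-smooth, meaning that $\nabla V$ exists and is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:moment}
There is a finite $M$ with $\E_{X\sim\mu}\norm{X}^2\le M$.
\end{assumption}

By themselves they allow instances that need exponentially many queries in $d$ \cite{HZ25}. Analyses of diffusion-based samplers, such as \cite{CCL+23,HZD+24}, often ask for more. Write $\xi^{\OU}_t$ for the law at time $t$ of the Ornstein-Uhlenbeck (OU) process with initial law $\mu$.

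\begin{assumption}\label{as:OU}
For each $t\ge0$, the function $-\log\xi^{\OU}_t$ is twice differentiable and $L^{\OU}_t$-smooth.
\end{assumption}

Put $\Lbar=\sup_{t\ge0}L_t^{\OU}$. For bounded $\Lbar$, Huang, Zou, Dong, Ma and Zhang \cite{HZD+24} obtained a quasi-polynomial query bound. He, Lei, Shao and Zhang then made it polynomial. Their main theorem \cite[Theorem 1]{HLSZ25} says that, under Assumptions~\ref{as:moment} and~\ref{as:OU}, an expected number of
\begin{equation}\label{eq:HLSZ}
  \widetilde{\cO}\Bigl(\Lbar d\cdot\bigl(V(0)-\min V+d^2\bigr)\Bigr)\cdot
  \Bigl(\frac{\Lbar d+M}{\eps^2}\Bigr)^{\cO(\Lbar+1)}
\end{equation}
queries to $V$ and $\nabla V$ is enough. To our knowledge, theirs is the only proof in the literature. It relies on the localization schemes of Chen and Eldan \cite{CE25}, and each step of its Markov chain calls an optimizer and a rejection sampler. This leads to the following question:
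\begin{quote}
\emph{Can the polynomial bound be obtained from a classical random walk and its classical analysis?}
\end{quote}
We show that it can.

\subsection{Main results}

\begin{theorem}[A simplified version of Theorem~\ref{thm:full}]\label{thm:main}
Suppose that $\mu$ satisfies Assumptions~\ref{as:moment} and~\ref{as:OU} with $\Lbar<\infty$. The random-walk Metropolis algorithm for the potential $V(x)+\frac{\eps\norm{x}^2}{2M}$ (Algorithm~\ref{alg}) returns a sample whose law $\tilde\mu$ satisfies $\TV(\tilde\mu,\mu)\le\eps$, after
\[
  \cO(\Lbar d)\cdot\Bigl(\frac{\Lbar d+M}{\eps^2}\Bigr)^{2\Lbar+3}
\]
queries to $V$.
\end{theorem}

Since $V(0)-\min V+d^2\ge1$, this implies \eqref{eq:HLSZ}. Moreover, the bound holds on every run, no gradients are used, and $V(0)-\min V$ does not appear. A finer form of \eqref{eq:HLSZ}, with an integral of $L^{\OU}_t$ in place of the supremum, is given in \cite[Theorem 19]{HLSZ25}. Theorem~\ref{thm:full} implies that form too (Appendix~\ref{sec:compare}). The functional inequalities that \cite{HLSZ25} proves under additional hypotheses are separate results, and we do not treat them.

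\subsection{Technical overview}

\paragraph{Damping the target}
Set $\tau=M/\eps$ and let $\gamma_r$ be the density of $\cN(0,r\Id)$. We sample from the \emph{damped distribution} $\nu\propto\mu\cdot\gamma_\tau$, which is close to $\mu$ by the moment bound. To understand its geometry, we run the heat equation forward on the first factor and backward on the second:
\[
  q_r\;\propto\;(\mu*\gamma_r)\cdot\gamma_{\tau-r},\qquad 0\le r<\tau .
\]
This path starts at $\nu$, and after rescaling it ends at the standard Gaussian. Its velocity field is half the difference of the scores of the two factors, so Assumption~\ref{as:OU} directly bounds the Lipschitz constant of that field. As the path has finite duration, Gr\"onwall's inequality gives a Lipschitz transport, and $\nu$ inherits the isoperimetry of the Gaussian. The rest is the usual conductance argument.

\paragraph{What is no longer needed}
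The proof in \cite{HLSZ25} has four components.
\begin{enumerate}
  \item Assumption~\ref{as:OU} is translated into covariance bounds for stochastic localization, and It\^o calculus gives approximate conservation of variance. We use an ordinary differential equation and a conductance bound instead (Lemmas~\ref{lem:iso}, \ref{lem:overlap} and~\ref{lem:cond}).
  \item The localization is started late, from a random tilt. This calls for the convergence of the OU process in KL divergence and an initialization bound for every tilt. We have one fixed target, and the two corresponding estimates take a few lines each (Lemmas~\ref{lem:damp} and~\ref{lem:warm}).
  \item The chain is run in continuous time and cut off using a Poisson tail bound. We run a fixed number of steps.
  \item Each step implements a restricted Gaussian oracle by accelerated gradient descent and rejection sampling, with guarantees imported from \cite{LC23}. Each of our steps evaluates $V$ once.
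\end{enumerate}
Beyond basic analysis and probability, the proof of Theorem~\ref{thm:main} quotes only Cheeger's inequality for Markov chains.

\paragraph{The origin of the ingredients}
The idea that a weak Gaussian factor removes the divergence at large OU times is due to \cite{HLSZ25}. Indeed, $\nu$ is their localized measure at time $1/\tau$ with the random tilt set to zero. Adding a small quadratic to the potential is also a familiar device for log-concave targets \cite{Dal17}. The path $q_r$ appears in the Polchinski flow \cite{BBD24} and in the tilted transport of Bruna and Han \cite{BH24}, and its velocity field is Nelson's current velocity \cite{Nel67}. Up to rescaling, its flow is the Kim-Milman flow \cite{KM12} of $\nu$, and we use Gr\"onwall's inequality as Mikulincer and Shenfeld do in \cite[Lemma 3]{MS23}. A remark in \cite[Section 5.2]{HLSZ25} notes that this transport bound diverges for $\mu$ itself, and suggests that a truncated version could give functional inequalities. Our analysis of the Metropolis kernel follows Andrieu, Lee, Power and Wang \cite{ALPW24}, within the conductance method of Lov\'asz and Simonovits \cite{LS93}. Our contribution is to observe that, after damping, these tools prove the sampling theorem in full.

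\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and states three standard facts. Section~\ref{sec:iso} proves the isoperimetric inequality for $\nu$, and Section~\ref{sec:algo} deduces Theorem~\ref{thm:main}. Appendix~\ref{sec:compare} recovers the finer bound of \cite{HLSZ25}, and Appendix~\ref{sec:omitted} proves two of the standard facts.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We identify a distribution with its density, and $\cO(\cdot)$ hides only universal constants. The Gaussian density $\gamma_r$ is as above, and $\mu_r=\mu*\gamma_r$ with $\mu_0=\mu$. We write $\TV(\rho,\nu)=\sup_S|\rho(S)-\nu(S)|$ and $\chi^2(\rho\,\|\,\nu)=\int\rho^2/\nu-1$. By Cauchy-Schwarz, $4\,\TV^2\le\chi^2$. All sets are Borel. A partition $\R^d=A\sqcup B\sqcup D$ is \emph{$\delta$-separated}, for $\delta>0$, if $\norm{x-y}\ge\delta$ whenever $x\in A$ and $y\in B$.

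The next fact is only used to simplify the final bounds.

\begin{lemma}\label{lem:LM}
Assumptions~\ref{as:smooth} and~\ref{as:moment} imply $LM\ge d$.
\end{lemma}

\subsection{The Markov chain, conductance and isoperimetry}

Let $P$ be a Markov kernel that is reversible with respect to $\nu$. Its \emph{conductance} is
\[
  \phi=\inf_{0<\nu(S)\le1/2}\frac{Q(S)}{\nu(S)},
  \qquad\text{where } Q(S)=\int_S P(x,S^c)\,\nu(x)\dd x .
\]
Reversibility gives $Q(S)=Q(S^c)$. We call $P$ \emph{lazy} if $P(x,\{x\})\ge\frac12$ for all $x$.

\begin{proposition}[Cheeger's inequality, {\cite[Theorem 3.5]{LS88}}]\label{prop:cheeger}
If $P$ is lazy and reversible with respect to $\nu$, then its spectrum on the mean-zero functions in $L^2(\nu)$ is contained in $[0,1-\phi^2/2]$.
\end{proposition}

Suppose that an initial density satisfies $\rho\le W\nu$. Applying the proposition to $\rho/\nu-1$ gives
\begin{equation}\label{eq:mix}
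  \chi^2(\rho P^N\,\|\,\nu)\le(1-\phi^2/2)^{2N}\chi^2(\rho\,\|\,\nu)\le We^{-N\phi^2}.
\end{equation}

We also use the following weak form of Gaussian isoperimetry.

\begin{lemma}\label{lem:gauss}
Every $\delta$-separated partition satisfies $\gamma_1(D)\ge\delta\,\gamma_1(A)\gamma_1(B)$.
\end{lemma}

\subsection{The Ornstein-Uhlenbeck process}

By definition, $\xi^{\OU}_t$ is the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$ for independent $X\sim\mu$ and $G\sim\gamma_1$. Multiplying this vector by $e^t$ gives a sample from $\mu_r$ with $1+r=e^{2t}$. Thus Assumption~\ref{as:OU} says that
\begin{equation}\label{eq:ell}
  \nabla\log\mu_r\text{ is $\ell(r)$-Lipschitz},\qquad
  \text{where }\ell(r)=\frac{L^{\OU}_t}{1+r}\text{ and }t=\tfrac12\log(1+r).
\end{equation}
We take $\ell$ to be measurable, as the best constants are. With $\tau=M/\eps$, the assumption enters our bounds only through the number
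\begin{equation}\label{eq:I}
  I=\int_0^\tau\ell(r)\dd r\;\le\;\Lbar\log(1+\tau),
\end{equation}
which we assume to be finite.

\section{The isoperimetry of the damped distribution}\label{sec:iso}

From now on Assumptions~\ref{as:smooth}--\ref{as:OU} are in force, and
\[
  U(x)=V(x)+\frac{\norm{x}^2}{2\tau},\qquad \nu\propto e^{-U},\qquad R=\sqrt{\tau e^{I}} .
\]

\begin{lemma}\label{lem:damp}
We have $\TV(\mu,\nu)\le\eps/2$ and $\E_{X\sim\nu}\norm{X}^2\le2M$.
\end{lemma}

\begin{proof}
Let $c=\E_{X\sim\mu}\,e^{-\norm{X}^2/(2\tau)}$. Then $c\ge1-\frac{M}{2\tau}=1-\frac\eps2$ and $c\,\nu(x)=\mu(x)e^{-\norm{x}^2/(2\tau)}\le\mu(x)$. Hence $(1-\frac\eps2)\nu\le\mu$, which gives both claims.
\end{proof}

The next lemma is the only place where Assumption~\ref{as:OU} is used.

\begin{lemma}\label{lem:iso}
Every $\delta$-separated partition satisfies $\nu(D)\ge\frac{\delta}{R}\,\nu(A)\nu(B)$.
\end{lemma}

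\begin{proof}
For $0\le r<\tau$ let
\[
  q_r=\frac{\mu_r\,\gamma_{\tau-r}}{\mu_\tau(0)} .
\]
This is a probability density because $\mu_r*\gamma_{\tau-r}=\mu_\tau$, and $q_0=\nu$. For $r>0$ the heat equation gives
\[
  \partial_r(\mu_r\gamma_{\tau-r})
  =\tfrac12\bigl(\gamma_{\tau-r}\Delta\mu_r-\mu_r\Delta\gamma_{\tau-r}\bigr)
  =\tfrac12\dv\bigl(\gamma_{\tau-r}\nabla\mu_r-\mu_r\nabla\gamma_{\tau-r}\bigr).
\]
In other words,
\begin{equation}\label{eq:cont}
  \partial_rq_r+\dv(q_rv_r)=0,\qquad\text{where }
  v_r(x)=-\frac12\Bigl(\nabla\log\mu_r(x)+\frac{x}{\tau-r}\Bigr).
\end{equation}
The field $v$ is smooth on $(0,\tau)\times\R^d$, and $v_r$ is $\frac12\bigl(\ell(r)+\frac1{\tau-r}\bigr)$-Lipschitz by \eqref{eq:ell}.

Fix $0<h<\tau/2$ and solve $\dot x_r=v_r(x_r)$ backward from time $\tau-h$ to time $h$. By Gr\"onwall's inequality, solutions exist on the whole interval, and the diffeomorphism $F_h\colon x_{\tau-h}\mapsto x_h$ has Lipschitz constant at most
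\[
  \exp\Bigl\{\frac12\int_0^{\tau-h}\Bigl(\ell(r)+\frac1{\tau-r}\Bigr)\dd r\Bigr\}
  \le e^{I/2}\sqrt{\frac{\tau}{h}}=\frac{R}{\sqrt h}.
\]
The Jacobian determinant $J_r$ of the flow obeys $\dot J_r=(\dv v_r)(x_r)\,J_r$, so \eqref{eq:cont} says that $q_r(x_r)J_r$ is constant in $r$. Hence $F_h$ pushes $q_{\tau-h}$ forward to $q_h$. Consequently the map $\Phi_h(z)=F_h(\sqrt h\,z)$ is $R$-Lipschitz, and it pushes the probability density
\[
  g_h(z)=h^{d/2}q_{\tau-h}(\sqrt h\,z)=\gamma_1(z)\cdot\frac{\mu_{\tau-h}(\sqrt h\,z)}{\mu_\tau(0)}
\]
forward to $q_h$.

Let $\nu_h$ be the image of $\gamma_1$ under $\Phi_h$. The preimages of $A,B,D$ under $\Phi_h$ form a $(\delta/R)$-separated partition, so Lemma~\ref{lem:gauss} gives
\[
  \nu_h(D)\ge\frac\delta R\,\nu_h(A)\nu_h(B).
\]
As $h\to0$ we have $g_h\to\gamma_1$ pointwise, and also $q_h\to\nu$ pointwise because $\mu$ is continuous. By Scheff\'e's lemma, $\TV(\nu_h,\nu)\le\TV(\gamma_1,g_h)+\TV(q_h,\nu)\to0$. The last display therefore passes to the limit.
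\end{proof}

\section{The random-walk Metropolis algorithm with damping}\label{sec:algo}

The potential $U$ is $\beta$-smooth with $\beta=L+1/\tau$. Set
\[
  \sigma^2=\frac1{\beta d},\qquad
  a(x,y)=\frac12\min\Bigl\{1,\frac{\nu(y)}{\nu(x)}\Bigr\}=\frac12\min\bigl\{1,e^{U(x)-U(y)}\bigr\}.
\]

\begin{algorithm}[ht]
\caption{The random-walk Metropolis algorithm with damping}\label{alg}
\begin{algorithmic}[1]
\Require the parameters $L,M,\eps$ and the number of steps $N$
\State Draw $X_0\sim\cN\bigl(0,\frac1{8\beta}\Id\bigr)$
\For{$k=1,\dots,N$}
  \State Draw $Y\sim\cN(X_{k-1},\sigma^2\Id)$
  \State Set $X_k\gets Y$ with probability $a(X_{k-1},Y)$, and $X_k\gets X_{k-1}$ otherwise
\EndFor
\State Output $X_N$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} evaluates $V$ at $N+1$ points. Its kernel $P$ is lazy, and it is reversible with respect to $\nu$ because $\nu(x)a(x,y)$ is symmetric in $x$ and $y$. We use smoothness through the inequality $U(w+z)+U(w-z)\le2U(w)+\beta\norm z^2$, that is,
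\begin{equation}\label{eq:mid}
  \sqrt{\nu(w+z)\,\nu(w-z)}\;\ge\;\nu(w)\,e^{-\beta\norm z^2/2}\qquad\text{for all }w,z\in\R^d .
\end{equation}

\subsection{The initialization bound}

\begin{lemma}\label{lem:warm}
The initial density satisfies $\gamma_{1/(8\beta)}\le e^{8\beta M}\nu$.
\end{lemma}

\begin{proof}
Fix $x$. Take $z=x-w$ in \eqref{eq:mid}, multiply by $e^{-\beta\norm{x-w}^2/2}$ and integrate over $w$. By Cauchy-Schwarz,
\[
  \Bigl(\int\nu(w)e^{-\beta\norm{x-w}^2}\dd w\Bigr)^2
  \le\nu(x)\int\nu(2w-x)\dd w\int e^{-\beta\norm{x-w}^2}\dd w
  =\nu(x)\Bigl(\frac{\pi}{4\beta}\Bigr)^{d/2}.
\]
Lemma~\ref{lem:damp} gives $\E_{w\sim\nu}\norm{x-w}^2\le2\norm x^2+4M$, so the left side is at least $e^{-4\beta\norm x^2-8\beta M}$ by Jensen's inequality. It remains to note that $\gamma_{1/(8\beta)}(x)=(4\beta/\pi)^{d/2}e^{-4\beta\norm x^2}$.
\end{proof}

\subsection{The bound on the conductance}

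We first check that the transitions from two nearby points overlap, following \cite{ALPW24}.

\begin{lemma}\label{lem:overlap}
If $\norm{x-x'}\le\sigma/4$, then $P(x,S^c)+P(x',S)\ge\frac1{16}$ for every set $S$.
\end{lemma}

\begin{proof}
It suffices to find a measure of mass at least $\frac1{16}$ that lies below both $P(x,\cdot)$ and $P(x',\cdot)$. This goal is symmetric in $x$ and $x'$, so assume $\nu(x)\ge\nu(x')$. Then $a(x,y)\le a(x',y)$ for all $y$, and both kernels dominate the density
\[
  m(y)=a(x,y)\min\{\gamma_{\sigma^2}(y-x),\,\gamma_{\sigma^2}(y-x')\}.
\]
By \eqref{eq:mid}, one of the two values $\nu(x\pm z)$ is at least $\nu(x)e^{-\beta\norm z^2/2}$. Hence
\[
  a(x,x+z)+a(x,x-z)\ge\tfrac12e^{-\beta\norm z^2/2}\ge\tfrac12-\tfrac14\beta\norm z^2 .
\]
Averaging over $z\sim\gamma_{\sigma^2}$, for which $\beta\,\E\norm z^2=1$, gives $\int a(x,y)\gamma_{\sigma^2}(y-x)\dd y\ge\frac18$. By Pinsker's inequality, the two Gaussian proposals are within total variation distance $\frac{\norm{x-x'}}{2\sigma}\le\frac18$. Since $a\le\frac12$, we get $\int m\ge\frac18-\frac12\cdot\frac18=\frac1{16}$.
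\end{proof}

\begin{lemma}\label{lem:cond}
The conductance of $P$ satisfies $\phi\ge\frac{\sigma}{640R}$.
\end{lemma}

\begin{proof}
Given $S$ with $\nu(S)\le\frac12$, define
\[
  A=\bigl\{x\in S:P(x,S^c)<\tfrac1{32}\bigr\},\qquad
  B=\bigl\{x\in S^c:P(x,S)<\tfrac1{32}\bigr\},\qquad
  D=(A\cup B)^c .
\]
From any point of $D$ the chain crosses the cut with probability at least $\frac1{32}$, so $2Q(S)=Q(S)+Q(S^c)\ge\nu(D)/32$. By Lemma~\ref{lem:overlap}, the partition is $(\sigma/4)$-separated. Lemma~\ref{lem:iso} and the inequality $\sigma^2\le\tau\le R^2$ now give
\[
  \frac{\nu(S)}2\le\nu(S)\nu(S^c)\le\nu(A)\nu(B)+\nu(D)
  \le\Bigl(\frac{4R}\sigma+1\Bigr)\nu(D)\le\frac{5R}{\sigma}\cdot64\,Q(S).\qedhere
\]
\end{proof}

\subsection{The convergence of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:full}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:OU} hold and that the integral $I$ in \eqref{eq:I} is finite. The law $\tilde\mu$ of the output of Algorithm~\ref{alg} satisfies $\TV(\tilde\mu,\mu)\le\eps$ whenever
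\[
  N\ge640^2\,\beta d\,\tau e^{I}\Bigl(8\beta M+2\log\frac1\eps\Bigr).
\]
In particular, with $H=\frac{Ld+M}{\eps^2}$, the number of queries needed is
\begin{equation}\label{eq:final}
  \cO\Bigl(Ld\cdot\frac M\eps\cdot\Bigl(LM+\log\frac1\eps\Bigr)\Bigr)\cdot e^{I}\;\le\;\cO(Ld)\cdot H^3e^{I}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cond} gives $\phi^{-2}\le640^2\beta d\,\tau e^I$. By \eqref{eq:mix} and Lemma~\ref{lem:warm},
\[
  4\,\TV(\tilde\mu,\nu)^2\le\chi^2(\tilde\mu\,\|\,\nu)\le e^{8\beta M-N\phi^2}\le\eps^2 .
\]
Together with Lemma~\ref{lem:damp}, this proves $\TV(\tilde\mu,\mu)\le\eps$.

By Lemma~\ref{lem:LM} we have $1/\tau\le L$, so $\beta\le2L$, which gives the left side of \eqref{eq:final}. The same lemma gives $Ld+M\ge2\sqrt{LdM}\ge2$, so $H\ge2/\eps^2$. The right side then follows from $M/\eps\le H$, $LM\le H^2$ and $\log\frac1\eps\le H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
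Assumption~\ref{as:OU} at $t=0$ gives Assumption~\ref{as:smooth} with $L=\Lbar$. Since $\tau\le H$ and $H\ge2$, the bound \eqref{eq:I} gives $e^I\le(1+H)^{\Lbar}\le H^{2\Lbar}$. Substitute this into \eqref{eq:final}.
\end{proof}

\begin{thebibliography}{ALPW24}

\bibitem[ALPW24]{ALPW24}
C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang.
Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles.
\emph{Annals of Applied Probability}, 34, 2024. arXiv:2211.08959.

\bibitem[BBD24]{BBD24}
R.~Bauerschmidt, T.~Bodineau and B.~Dagallier.
Stochastic dynamics and the Polchinski equation: an introduction.
\emph{Probability Surveys}, 21, 2024.

\bibitem[BH24]{BH24}
J.~Bruna and J.~Han.
Posterior sampling with denoising oracles via tilted transport.
arXiv:2407.00745, 2024.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
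\emph{Journal of Functional Analysis}, 22, 1976.

\bibitem[CCL+23]{CCL+23}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R. Zhang.
Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions.
In \emph{ICLR}, 2023.

\bibitem[CE25]{CE25}
Y.~Chen and R.~Eldan.
Localization schemes: a framework for proving mixing bounds for Markov chains.
\emph{Duke Mathematical Journal}, 2025.

\bibitem[Dal17]{Dal17}
A.~S. Dalalyan.
Theoretical guarantees for approximate sampling from smooth and log-concave densities.
\emph{Journal of the Royal Statistical Society, Series B}, 79, 2017.

\bibitem[HLSZ25]{HLSZ25}
Y.~He, Z.~Lei, J.~Shao and C.~Zhang.
Improved sampling algorithms and functional inequalities for non-log-concave distributions.
arXiv:2507.11236, 2025. Numbering refers to the version of February 2026.

\bibitem[HZ25]{HZ25}
Y.~He and C.~Zhang.
On the query complexity of sampling from non-log-concave distributions.
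In \emph{COLT}, 2025.

\bibitem[HZD+24]{HZD+24}
X.~Huang, D.~Zou, H.~Dong, Y.-A. Ma and T.~Zhang.
Faster sampling without isoperimetry via diffusion-based Monte Carlo.
In \emph{COLT}, 2024.

\bibitem[KM12]{KM12}
Y.-H. Kim and E.~Milman.
A generalization of Caffarelli's contraction theorem via (reverse) heat flow.
\emph{Mathematische Annalen}, 354, 2012.

\bibitem[LC23]{LC23}
J.~Liang and Y.~Chen.
A proximal algorithm for sampling.
\emph{Transactions on Machine Learning Research}, 2023.

\bibitem[LS88]{LS88}
G.~F. Lawler and A.~D. Sokal.
Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality.
\emph{Transactions of the American Mathematical Society}, 309, 1988.

\bibitem[LS93]{LS93}
L.~Lov\'asz and M.~Simonovits.
Random walks in a convex body and an improved volume algorithm.
\emph{Random Structures \& Algorithms}, 4, 1993.

\bibitem[MS23]{MS23}
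D.~Mikulincer and Y.~Shenfeld.
On the Lipschitz properties of transportation along heat flows.
In \emph{Geometric Aspects of Functional Analysis}, Springer, 2023. arXiv:2201.01382.

\bibitem[Nel67]{Nel67}
E.~Nelson.
\emph{Dynamical Theories of Brownian Motion}.
Princeton University Press, 1967.

\bibitem[Pis86]{Pis86}
G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, Springer, 1986.

\end{thebibliography}

\appendix

\section{The comparison with the integral bound}\label{sec:compare}

This appendix is not needed for Theorem~\ref{thm:main}. Let $H=(Ld+M)/\eps^2$ and define $s_0$ by $1/s_0=(2H)^4-1$. The bound on the expected number of queries in \cite[Theorem 19]{HLSZ25} is
\begin{equation}\label{eq:fine}
  \widetilde{\cO}\Bigl(Ld\cdot\bigl(V(0)-\min V+d^2\bigr)\Bigr)\cdot\frac{e^{I'}}{s_0},
  \qquad I'=\int_{s_0}^{2Ld+s_0}\frac{L^{\OU}_{t(s)}}{s(1+s)}\dd s,
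\end{equation}
where $t(s)=\frac12\log(1+1/s)$. We show that Algorithm~\ref{alg} needs only $\cO(Ld)\cdot e^{I'}/s_0$ queries.

The substitution $r=1/s$ gives $I'=\int_{r_0}^{1/s_0}\ell(r)\dd r$ with $r_0=\frac1{2Ld+s_0}\le\frac1{2L}$. Since $\tau\le H^3\le1/s_0$, the only part of $I$ not covered by $I'$ is the interval $(0,r_0)$. There Assumption~\ref{as:smooth} already controls the smoothness. Differentiating under the integral sign gives
\[
  \nabla^2\log\mu_r(y)=\frac{\Sigma}{r^2}-\frac{\Id}{r},
\]
where $\Sigma$ is the covariance matrix of the density proportional to $e^{-V(x)-\norm{x-y}^2/(2r)}$. If the Hessian of a potential lies between $b_1\Id$ and $b_2\Id$ with $b_1>0$, then the covariance lies between $b_2^{-1}\Id$ and $b_1^{-1}\Id$. These are the Cram\'er-Rao and Brascamp-Lieb \cite{BL76} inequalities. Taking $b_1=\frac1r-L$ and $b_2=\frac1r+L$ yields
\[
  -\frac{L}{1+Lr}\,\Id\preceq\nabla^2\log\mu_r\preceq\frac{L}{1-Lr}\,\Id .
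\]
So \eqref{eq:ell} remains true if we set $\ell(r)=2L$ on $(0,r_0)$. With this choice $I\le1+I'$, and \eqref{eq:final} is at most $\cO(Ld)\cdot e^{I'}/s_0$. This implies \eqref{eq:fine}.

\section{Omitted proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:LM}]
Let $X\sim\mu$ and $\bar x=\E X$. The gradient of $V$ grows at most linearly and $X$ has a finite second moment, so we may integrate by parts:
\[
  d=\E\langle X-\bar x,\nabla V(X)\rangle=\E\langle X-\bar x,\nabla V(X)-\nabla V(\bar x)\rangle
  \le L\,\E\norm{X-\bar x}^2\le LM.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We use the rotation argument of Maurey and Pisier \cite{Pis86}. We may assume that $A$ is nonempty. The function $f(x)=\min\{1,\operatorname{dist}(x,A)/\delta\}$ is $\frac1\delta$-Lipschitz, takes values in $[0,1]$, and equals $0$ on $A$ and $1$ on $B$. Hence $\norm{\nabla f}\le\mathbf 1_D/\delta$ almost everywhere.

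Let $G,G'\sim\gamma_1$ be independent and put $G_\theta=G\sin\theta+G'\cos\theta$. For each $\theta$, the vector $G_\theta$ and its derivative $\dot G_\theta$ are independent standard Gaussians. Therefore
\[
  2\gamma_1(A)\gamma_1(B)\le\E|f(G)-f(G')|
  \le\int_0^{\pi/2}\E\bigl|\langle\nabla f(G_\theta),\dot G_\theta\rangle\bigr|\dd\theta
  \le\frac\pi2\,\E\norm{\nabla f(G)}\le\frac{2\gamma_1(D)}{\delta}.\qedhere
\]
\end{proof}

\end{document}
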